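# The Value of Finite Stubbornness in Data Publishing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The $\epsilon$-privacy framework of Machanavajjhala, Gehrke and Götz offers more utility to a publisher who guards only against adversaries whose Dirichlet priors have stubbornness at most $\sigma$. The evidence for this concerns one technique, generalization. We determine the most that any algorithm can gain on any statistical task, up to factors that depend only on $\epsilon$.

The gain is the factor by which a table must grow before an algorithm that resists infinitely stubborn adversaries can match the success probability to within $1/10$. Our tables have $g$ groups of $n\ge2$ independently sampled tuples over $k$ sensitive values. Adversaries hold one prior per group and know no tuples. If all Dirichlet parameters are at least one and $\sigma\ge 2k$, the gain is
$$\Theta\big(\min\{gk,\ (1-(k-1)/\sigma)^{-gn}\}\big).$$
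We also find the gain for arbitrary positive parameters, unrestricted domains and sufficiently large $n$. It is finite exactly when $\sigma>(\epsilon-1)n$. The algorithms that attain our bounds publish a sensitive value verbatim.

## 1. INTRODUCTION

A data publisher who assumes more about the adversary expects to need less data for the same accuracy. Machanavajjhala, Gehrke and Götz [10] proposed a natural assumption: the adversary has formed her beliefs from a finite amount of outside data. Her prior is then a Dirichlet distribution, and its total weight $\sigma$ is her *stubbornness*.

They showed that a generalized table is $\epsilon$-private against all such adversaries (class II) if its groups are diverse and have at least $\sigma/(\epsilon-1)$ tuples each. No generalized table is private against infinitely stubborn adversaries (class IV). This contrast does not tell us what the assumption is worth, because a publisher facing class IV can randomize. A publisher facing class II can also do much more than generalize.

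**EXAMPLE 1.** *A clinic records one of 10,000 diagnosis codes for each of its 100,000 patients. A fixed list of 5,000 codes concerns diseases that do not occur in its region. The clinic uses the following algorithm. If no listed code appears in the table, it publishes the true diagnoses of 48 patients, named in advance. Otherwise it publishes 48 random codes.*

*In practice the 48 diagnoses are always disclosed. Yet the algorithm is $1.01$-private against every adversary of stubbornness at most $10^6$ whose Dirichlet parameters are at least one. Each such adversary is so sure that a listed code appears that she takes the output for noise (see Lemma 5).*

How large can the gain from finite stubbornness be? We show that in the worst case it is the gain from this kind of disclosure, up to a constant factor.

**Contributions of This Paper.** We fix $\epsilon>1$ and consider $N=gn$ independently sampled tuples in $g$ equal groups, with $k$ sensitive values. Adversaries hold one prior per group and know no tuples.

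- For Dirichlet parameters of at least one, as in [10], and $\sigma\ge2k$, we give matching upper and lower bounds on the gain (Theorem 1). The gain is constant once $\sigma\ge Nk$.
- For arbitrary positive parameters, unrestricted domains and $n$ above a constant, we again give matching bounds (Theorem 2). The group size $\sigma/(\epsilon-1)$ from [10] turns out to be a sharp threshold for all algorithms.
- For tasks with one right answer, the gain falls to the logarithm of its general value (Theorem 3). We prove this below the cap $gk$ of Theorem 1, and for $\sigma\ge2(\epsilon-1)n$ in Theorem 2.

Our upper bounds are black-box transformations. They simulate the adversary's prior by passing the real data through a Pólya urn.

Section 2 gives the model, Section 3 the main theorems, and Section 4 the constructions. Section 5 compares with differential privacy. Sections 6 and 7 cover related work and open questions. All proofs are in the appendix.

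## 2. THE MODEL

### 2.1 Tables and Adversaries

A table has $g\ge1$ groups of $n\ge2$ tuples, and group membership is public. Individual $u$ has a sensitive value $t_u\in S$, where $|S|=k\ge2$. A *cell* is a pair $(q,s)$ of a group and a value.

A *population* $p$ consists of one distribution $p_q$ on $S$ per group. Under $\Pr_p$ all tuples are drawn independently from it. Algorithms are randomized and have countably many outputs.

An adversary with parameters $\alpha_q(s)>0$ believes that the $p_q$ are independent, with $p_q\sim\mathrm{Dirichlet}(\alpha_q)$. We write $\Pr_\alpha$ for her beliefs and set $\sigma_q=\sum_s\alpha_q(s)$. After seeing $i$ tuples of group $q$, of which $c$ equal $s$, she expects $s$ next with probability $(\alpha_q(s)+c)/(\sigma_q+i)$ [3]. We use three classes.

1. *Class II$_1$:* all adversaries with every $\sigma_q\le\sigma$ and every $\alpha_q(s)\ge1$. These priors arise in [10] by adding outside counts to a flat prior.
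2. *Class II$_0$:* all adversaries with every $\sigma_q\le\sigma$.
3. *Class IV:* all adversaries who are certain of some population with full support.

The analysis in [10] updates each group separately but starts all groups from the same parameters. We let the parameters differ between groups. For $g=1$ there is no difference.

### 2.2 Privacy

Fix an algorithm $R$, a possible output $y$, an individual $u$ in group $q$, and a value $s$. Let $p^{in}_u$ be the adversary's probability that $t_u=s$ given $y$. Let $p^{out}$ be the same probability for a member of group $q$ who is not in the table. For class IV, $p^{out}=p_q(s)$. For a Dirichlet adversary,
$$p^{out}=\frac{\alpha_q(s)+\sum_{v\in q}p^{in}_v}{\sigma_q+n}.\tag{1}$$

**DEFINITION 1 ($\epsilon$-PRIVACY [10]).** *$R$ is $\epsilon$-private against a class if, for every adversary in it and all $y,u,s$,*
$$p^{in}_u\le\epsilon\,p^{out}\quad\text{and}\quad 1-p^{out}\le\epsilon\,(1-p^{in}_u).$$

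As in Section 3 of [10], the sensitive predicates are single values. Equation (1) is the calculation in Example 3 of [10]. Equation 3 of that paper can instead be read as rerunning $R$ on a smaller table. Under that reading, Theorems 1 and 3 are unchanged, and Theorem 2 holds for $\sigma\ge2(\epsilon-1)n$ (Appendix C).

### 2.3 The Gain

A *task* is a family of populations, each with a set of acceptable outputs. The *success probability* of an algorithm is its probability of giving an acceptable output, in the worst case over the family.

**DEFINITION 2 (GAIN).** *For $a\in\{0,1\}$, the gain $G_a$ is the least positive integer $r$ with the following property. Take any task and any $R$ that uses $n$ tuples per group and is $\epsilon$-private against class II$_a$. Then some algorithm that uses $rn$ tuples per group is $\epsilon$-private against class IV and has success probability at least that of $R$ minus $1/10$.*

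We define $G^*_a$ in the same way, using only tasks with exactly one acceptable output per population.

An algorithm *simulates $R$ with error $\eta$* if, for every population, the two output distributions are within total variation distance $\eta$. Constants in $O$, $\Omega$ and $\Theta$ depend only on $\epsilon$.

## 3. BOUNDS ON THE GAIN

Our bounds use three quantities:
$$\Gamma_1=\Big(1-\frac{k-1}{\sigma}\Big)^{-N},\qquad \Gamma_0=\prod_{i=0}^{n-1}\Big(1+\frac i\sigma\Big)^{g},\qquad K=\frac{\sigma}{\sigma-(\epsilon-1)n}.$$
We set $K=\infty$ if $\sigma\le(\epsilon-1)n$.

**THEOREM 1 (GAIN FOR CLASS II$_1$).** *If $\sigma\ge2k$, then*
$$G_1=\Theta(\min\{gk,\ \Gamma_1\}).$$

Here $\Gamma_1=\exp(\Theta(Nk/\sigma))$. So when $\sigma\ge Nk$, no algorithm gains more than a constant factor on any task. When $\sigma\le Nk/(2\ln gk)$, the gain is $\Theta(gk)$. By Lemmas 1 and 4 below, abandoning privacy altogether gains only $O(gk)$. The whole transition thus takes place within a logarithmic factor in $\sigma$.

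**THEOREM 2 (GAIN FOR CLASS II$_0$).** *Let $n\ge\max\{4\epsilon+5,\ \epsilon/(\epsilon-1)\}$. If $\sigma\le(\epsilon-1)n$, then $\sup_kG_0=\infty$. Otherwise*
$$\sup_k G_0=\Theta(K\,\Gamma_0).$$

The inequality $\sigma\le(\epsilon-1)n$ is condition R1 in Theorem 2 of [10], with no known tuples. There it is part of a test for generalized tables. Theorem 2 shows that as soon as it fails, every private algorithm can be made to resist class IV at a cost that is independent of the domain. This cost is constant once $\sigma\ge2\epsilon Nn$.

The upper bounds in both theorems are stronger than Definition 2 requires. A single class IV algorithm simulates $R$ with error $1/20$, so it serves all tasks at once.

**THEOREM 3 (TASKS WITH ONE ANSWER).**

*(a) If $\sigma\ge2k$ and $\Gamma_1\le gk$, then $G_1^*=\Theta(1+Nk/\sigma)$.*

*(b) If $\sigma\ge2(\epsilon-1)n$, then $\sup_kG_0^*=\Theta(1+Nn/\sigma)$.*

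Such tasks include hypothesis testing and model identification. In these ranges their gain is exponentially smaller than the gain for general tasks.

## 4. THE CONSTRUCTIONS

### 4.1 Removing the Bound on Stubbornness

An algorithm $A$ has *lift at most $L$*, where $L\ge1$, if
$$\Pr\nolimits_p[A=y\mid t_u=s]\le L\Pr\nolimits_p[A=y]\quad\text{for all }p,y,u,s.$$
Conditioning here means fixing $t_u=s$. Both sides are continuous in $p$, so it suffices to check populations with full support.

**LEMMA 1.** *An algorithm that is $\epsilon$-private against class IV has lift at most $\epsilon$. An algorithm with lift at most $L$ can be simulated without error, on $\lceil\epsilon L/(\epsilon-1)\rceil$ times as many tuples, by one that is $\epsilon$-private against class IV.*

The threshold enters through the next lemma.

**LEMMA 2.** *Let $R$ be $\epsilon$-private against an adversary with every $\sigma_q=\sigma>(\epsilon-1)n$. Then $\Pr_\alpha[R=y\mid t_u=s]\le\epsilon K\Pr_\alpha[R=y]$ for all $y,u,s$.*

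To use this guarantee on real data, we make the data follow the adversary's prior. The *urn* $U(\tau,a)$ turns the tuples $x_1,\dots,x_n$ of each group into $t_1,\dots,t_n$. It chooses $t_i$ at random from the following options:

- the input $x_i$, with weight $\tau$;
- each value of $S$, with weight $a$;
- each of $t_1,\dots,t_{i-1}$, with weight $1$.

If the input follows $\Pr_p$, the output follows $\Pr_\alpha$ with $\alpha_q(s)=a+\tau p_q(s)$. The urn does not need to know $p$.

Running $R$ after the urn gives an algorithm $Q$ with small lift, but $Q$ may be inaccurate. Its role is to mask an accurate algorithm $P$.

**LEMMA 3.** *Let $R$ be $\epsilon$-private against class II$_a$, with $\sigma>(\epsilon-1)n$ and $\sigma\ge2ak$. Put $C=1+\epsilon K$. There are algorithms $P$ and $Q$ on $n$ tuples per group such that:*

*(i) $Q$ has lift at most $C$;*

*(ii) $\Pr_p[P=y\mid t_u=s]\le C\,\Gamma_a\Pr_p[Q=y]$ for all $p,y,u,s$;*

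*(iii) $P$ simulates $R$ with error $a\,n\sqrt{gk}/\sigma$.*

When there are few cells, random insertions suffice.

**LEMMA 4.** *Every algorithm, private or not, is simulated with error $1/40$ by an algorithm on the same number of tuples with lift at most $1+40gk$.*

### 4.2 Exploiting the Bound on Stubbornness

Let $F$ be a set of tables, and let $f$ map $F$ to a set $Z$ of size $M$. The *trigger algorithm* outputs $f(T)$ if $T\in F$, and a uniform element of $Z$ otherwise. Put $\delta=(\epsilon-1)/(\epsilon+1)$.

**LEMMA 5.** *If $\Pr_\alpha[T\in F,\ f(T)=y\mid t_u=s]\le\delta/M$ for all $y,u,s$, then the trigger algorithm is $\epsilon$-private against $\alpha$.*

In Example 1, the left side is at most $(1-5000/1{,}100{,}000)^{99{,}999}<e^{-454}$. The right side is $10^{-192}/201>e^{-448}$.

We next need a task that is hard against class IV. Let $Z$ be a set of $M$ cells, which we call *rare*. Let $d$ be a distribution on values that occur in no rare cell. Fix $w\le M$. For $W\subseteq Z$ with $|W|\le w$, the population $p^W$ has $p^W_q(s)=1/(nw)$ for each $(q,s)\in W$. The remaining mass of each group is spread according to $d$.

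The *support task* consists of the populations $p^W$ with $|W|=w$. The acceptable outputs are the cells of $W$.

**LEMMA 6.** *Under each population of the support task, a table with $n$ tuples per group has exactly one rare tuple with probability at least $1/e$. An algorithm on $rn$ tuples per group that is $\epsilon$-private against class IV has success probability at most*
$$\frac{\epsilon r}{w}+\frac{w}{M-w+1}.$$
*If $w=1$, its success probability is also at most $e^{\epsilon r}/M$.*

## 5. COMPARISON WITH DIFFERENTIAL PRIVACY

Define $G_a^{DP}$ as in Definition 2, with class IV privacy replaced by differential privacy [5]. That is, changing one sensitive value may change each output probability by a factor of at most $\epsilon$. This implies class IV privacy, so $G_a^{DP}\ge G_a$.

**COROLLARY 1.** *Under the hypotheses of Theorems 1 and 2, respectively,*
$$G_1^{DP}=O\big(G_1+\min\{N,\sqrt{gk}\}\big),\qquad \sup_kG_0^{DP}=O(K\Gamma_0+N).$$

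So Theorem 1 also gives the order of the gain over differential privacy whenever $\Gamma_1\ge\min\{N,\sqrt{gk}\}$. Theorem 2 does so whenever $K\Gamma_0\ge N$.

## 6. RELATED WORK

The closest work is [10], which analyzes generalization and leaves other algorithms open. Privacy against classes of priors was developed further in Pufferfish [8] and coupled-worlds privacy [2]. Protection against all product priors amounts to differential privacy [8, 14].

For smaller classes, Saeidian et al. [15] give a tight analysis of the Laplace histogram when every bin has probability bounded below. Bai et al. [1] construct Pufferfish mechanisms that reveal their secret when run twice. We know of no earlier bound, valid for all algorithms and tasks, on how the required amount of data depends on stubbornness.

Several of our tools have precedents:

- Blum, Ligett and Roth [4] note that a distributional definition can allow an improbable database to be released. Lemma 5 applies this idea to tables that are typical of the real population.
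- The support task is adapted from the differentially private sampling lower bound of Raskhodnikova et al. [12]. Lemma 6 needs a different argument, since it assumes only class IV privacy. Its last claim is a packing argument, as in [6].
- Lemma 1 is amplification by sampling [7], and Lemma 4 uses random insertions as in [13]. The voting in Theorem 3 is a form of sample-and-aggregate [11].
- Lemma 7 is an analogue of Stam's bound for sampling without replacement [16].
- Dirichlet resampling serves as a mechanism for synthetic data in [9]. Here it transfers the guarantee of an arbitrary algorithm from one class of adversaries to another.

## 7. CONCLUSIONS

In our model, the worst-case value of finite stubbornness is known up to a constant factor. It is attained by disclosing a value on tables that every adversary in the class considers unlikely. A publisher should therefore not rely on class II privacy alone when the real table may be of this kind.

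We have not treated adversaries who know some tuples, or groups of unequal size. The order of $G_0$ for a fixed domain is also open, and we have not determined whether the additive terms in Corollary 1 are necessary.

# APPENDIX

We drop the group index when it is clear, and put $\beta=1/40$.

## A. DERIVING THE UPPER BOUNDS

**Proof of Lemma 1.** The first claim is Bayes' rule.

For the second, split each group into $r=\lceil\epsilon L/(\epsilon-1)\rceil$ equal parts to form $r$ tables, which we call blocks. Run the algorithm on a uniformly random block. Fixing $t_u=s$ multiplies each output probability by a factor in $[1-1/r,\ 1+L/r]\subseteq[1/\epsilon,\epsilon]$. Hence $p_u^{in}/p^{out}\in[1/\epsilon,\epsilon]$ for every value. Summing over the values other than $s$ gives the second inequality of Definition 1. ∎

**Proof of Lemma 2.** By (1) and privacy, $(\sigma+n)p^{out}\le\alpha(s)+n\epsilon p^{out}$. So $p^{out}\le K\alpha(s)/\sigma$, and $p_u^{in}\le\epsilon K\alpha(s)/\sigma$. Since $\Pr_\alpha[t_u=s]=\alpha(s)/\sigma$, Bayes' rule gives the claim. ∎

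**LEMMA 7.** *Given data from $\Pr_p$, each of the following produces a table within total variation distance $n\sqrt{gk}/(2\tau)$ of $\Pr_p$: (a) the urn $U(\tau,0)$; (b) drawing $n$ times with replacement from $\tau$ tuples in each group.*

**Proof.** Consider one group. In both processes, each step either takes a fresh draw from $p$ or repeats an earlier fresh draw $z_j$. The pattern of repetitions is independent of the values $z_j$.

Condition on the pattern and values of the first $i$ steps. The next value has law
$$\nu=p+\sum_jw_j(\mathbf 1_{z_j}-p),$$
where $w_j$ is the probability of repeating $z_j$ and $\mathbf 1_z$ is the point mass at $z$. The $z_j$ are independent, so
$$E\,\mathrm{KL}(\nu\|p)\le E\,\chi^2(\nu\|p)\le k\,E\sum_jw_j^2.$$

In (b), $\sum_jw_j^2\le i/\tau^2$. In (a), $w_j=c_j/(\tau+i)$, where $c_j$ counts the uses of $z_j$. Any two positions use the same fresh draw with probability $1/(\tau+1)$. Thus
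$$E\sum_jc_j^2=i+\frac{i(i-1)}{\tau+1}=\frac{i(\tau+i)}{\tau+1},$$
and again $E\sum_jw_j^2\le i/\tau^2$.

By the chain rule and convexity, the divergence of the whole table from $\Pr_p$ is at most $gkn^2/(2\tau^2)$. Pinsker's inequality completes the proof. ∎

**Proof of Lemma 3.** Let $p$ have full support. We first show that for any urn $U=U(\tau,a)$, with $\alpha=a+\tau p$,
$$\Pr\nolimits_p[R(U(x))=y\mid x_u=s]\le\Pr\nolimits_\alpha[R=y]+\Pr\nolimits_\alpha[R=y\mid t_u=s].\tag{2}$$
Let $V$ be the event that step $u$ takes its input $x_u$. Outside $V$ this input is never read, so
$$\Pr[y,\ x_u=s,\ \neg V]\le p(s)\Pr\nolimits_\alpha[R=y].$$

Later steps, and $R$, depend on step $u$ only through the value $t_u$. So given $y$ and the entire output of the urn, with $t_u=s$, the event $V$ has probability $\tau p(s)/(\alpha(s)+c)$. Here $c$ counts the earlier occurrences of $s$ in the group. Therefore
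$$\Pr[y,\ x_u=s,\ V]\le\frac{\tau p(s)}{\alpha(s)}\Pr\nolimits_\alpha[R=y,\ t_u=s]\le p(s)\Pr\nolimits_\alpha[R=y\mid t_u=s].$$
The last step uses $\Pr_\alpha[t_u=s]=\alpha(s)/(\tau+ak)$. Adding the two bounds and dividing by $p(s)$ proves (2).

Now let $Q=R\circ U(\sigma-ak,a)$. Its parameters $\alpha=a+(\sigma-ak)p$ belong to class II$_a$ and sum to $\sigma$ in each group. Inequality (2) and Lemma 2 give (i).

*Case $a=0$.* Let $P=R$, so that (iii) is trivial. For every count $c\ge0$,
$$p(s')\le\Big(1+\frac i\sigma\Big)\frac{\sigma p(s')+c}{\sigma+i}.$$
By exchangeability we may reveal $t_u$ first in its group. Multiplying over the other tuples gives $\Pr_p[T\mid t_u=s]\le\Gamma_0\Pr_\alpha[T\mid t_u=s]$ for every table $T$. Lemma 2 now gives (ii).

*Case $a=1$.* Let $\tau=\sigma-k+1$ and $P=R\circ U(\tau,0)$. Since $\tau\ge\sigma/2$, Lemma 7 gives (iii).

The parameters $\alpha'=\tau p$ satisfy $\alpha'\le\alpha$, because $p(s')\le1$. Hence
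$$\frac{\alpha'(s')+c}{\tau+i}\le\frac\sigma\tau\cdot\frac{\alpha(s')+c}{\sigma+i}.$$
Multiplying gives $\Pr_{\alpha'}[T]\le\Gamma_1\Pr_\alpha[T]$ for every $T$. The same holds conditionally on $t_u=s$. Applying (2) to $P$, then these two bounds, and then Lemma 2 gives (ii). ∎

**Proof of Lemma 4.** Draw $J\ge0$ with $\Pr[J=j]=(1-\beta)\beta^j$, and then a list $\ell$ of $J$ independent uniform cells. For each $(q,s)$ in the list, overwrite the first remaining original tuple of group $q$ by $s$, if one remains. Shuffle each group and run the given algorithm. The error is at most $\Pr[J>0]=\beta$.

Fix $p$ and $y$, and let $h(\ell)$ be the probability of $y$ given $\ell$. Now also fix $t_u=s$, with $u$ in group $q$. If $\ell$ overwrites $u$, the probability of $y$ is still $h(\ell)$.

Otherwise it is $h(\ell')$, where $\ell'$ is $\ell$ followed by $(q,s)$. Indeed, in both experiments group $q$ is a shuffle of the values inserted by $\ell$, one further $s$, and independent draws from $p_q$.

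The map $\ell\mapsto\ell'$ is injective, and $\Pr[\ell]=(gk/\beta)\Pr[\ell']$. Summing over $\ell$ bounds the lift by $1+gk/\beta$. ∎

**Upper bounds in Theorems 1 and 2.** When Lemma 3 applies, let $A$ run $Q$ with probability $\beta$ and $P$ otherwise. Then
$$\Pr\nolimits_p[A=y\mid t_u=s]\le C\Gamma_a\Pr\nolimits_p[Q=y]\le(C\Gamma_a/\beta)\Pr\nolimits_p[A=y].$$
For $a=0$, the algorithm $A$ has error $\beta$ and lift $O(K\Gamma_0)$. Lemma 1 gives the upper bound of Theorem 2.

For $a=1$, Lemma 4 always gives lift $O(gk)$. If $\sigma\ge40\epsilon n\sqrt{gk}$, then $K\le2$, and $A$ has error $2\beta$ and lift $O(\Gamma_1)$. Otherwise
$$\Gamma_1\ge e^{N(k-1)/\sigma}\ge e^{\sqrt{gk}/(80\epsilon)}=\Omega(gk).\tag{3}$$
So in every case some algorithm has error $1/20$ and lift $O(\min\{gk,\Gamma_1\})$. Apply Lemma 1. ∎

**Upper bounds in Theorem 3.** In part (a), suppose first that $\sigma<40\epsilon n\sqrt{gk}$. Then (3) and $\Gamma_1\le gk$ force $gk=O(1)$, and the preceding bound suffices.

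In all remaining cases of (a) and (b), Lemma 3 applies with $C=O(1)$ and error at most $\beta$. Put $L=C\Gamma_a$, $m=\lceil\log_2L\rceil$ and $r=40m$. Run $P$ on $r$ disjoint blocks, and let $c(y)$ count the blocks that return $y$. Output each $y$ with probability $\varphi(c(y))$, where
$$\varphi(c)=(1-\beta)\,\frac cr\,\min\{1,2^{c-m}\}.$$
These probabilities sum to at most $1-\beta$. With the remaining probability, run $Q$ on one further block.

*Accuracy.* We have $\varphi(c)\ge c/r-m/r-\beta=c/r-2\beta$. So the right answer is output with probability at most $2\beta$ below its probability under $P$. This is at most $3\beta<1/10$ below its probability under $R$.

*Lift.* For a tuple in the last block the ratio is at most $C$. For a tuple $u$ in another block, let $c'$ count the votes for $y$ outside that block.

The function $\varphi$ is nondecreasing, with $\varphi(0)=0$, $\varphi(1)\le1/L$, and $\varphi(c+1)\le4\varphi(c)$ for $c\ge1$. By Lemma 3(ii),
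$$\begin{aligned}\Pr[y\mid t_u=s]&\le4E\varphi(c')+\varphi(1)\Pr[P=y\mid t_u=s]+\Pr[Q=y]\\&\le4E\varphi(c')+2\Pr[Q=y].\end{aligned}$$
On the other hand, $\Pr[y]\ge E\varphi(c')+\beta\Pr[Q=y]$. The lift is therefore at most $\max\{C,80\}$.

Lemma 1 now gives gain $O(1+\ln\Gamma_a)$. In the stated ranges, $\ln\Gamma_1=\Theta(Nk/\sigma)$ and $\ln\Gamma_0=\Theta(Nn/\sigma)$. ∎

**Proof of Corollary 1.** Let $A$ be the algorithm on $n$ tuples per group built for Theorem 1 or 2. It has error $1/20$; call its lift bound $L$. Given $rn$ tuples per group, draw $n$ with replacement from each group and run $A$. The output has law $\Pr_{\hat p}[A=\cdot]$, where $\hat p$ is the empirical population.

Changing a tuple from $s$ to $s'$ moves $\hat p_q$ by $(\mathbf 1_{s'}-\mathbf 1_s)/(rn)$. Along this segment, the derivative of $\Pr_p[A=y]$ is
$$\frac1{rn}\sum_{u\in q}\big(\Pr\nolimits_p[A=y\mid t_u=s']-\Pr\nolimits_p[A=y\mid t_u=s]\big)\le\frac Lr\Pr\nolimits_p[A=y].$$
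So $r\ge L/\ln\epsilon$ gives differential privacy.

By Lemma 7, resampling adds error at most $\sqrt{gk}/(2r)$. It also adds at most $N/(2r)$, which bounds the probability that some tuple is drawn twice. It therefore suffices that also $r\ge10\min\{N,\sqrt{gk}\}$. ∎

## B. DERIVING THE LOWER BOUNDS

**Proof of Lemma 5.** Summing over $y$ gives $\Pr_\alpha[F\mid t_u=s]\le\delta$. So every $\Pr_\alpha[y\mid t_u=s]$ lies in the interval $I=[(1-\delta)/M,\ (1+\delta)/M]$, and so does $\Pr_\alpha[y]$.

Let $\pi=\alpha_q(s)/\sigma_q$. By Bayes' rule, each $p_v^{in}$ equals $\pi\lambda/\Pr_\alpha[y]$ for some $\lambda\in I$. The same is true of $\pi$ itself, and hence of $p^{out}$ by (1). The endpoints of $I$ have ratio $\epsilon$, so $p_u^{in}/p^{out}\in[1/\epsilon,\epsilon]$ for every value. As in Lemma 1, both privacy inequalities follow. ∎

**Proof of Lemma 6.** With $n$ tuples per group, the tuples are rare independently, with probabilities $\pi_u\le1/2$ that sum to one. The probability of exactly one rare tuple is
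$$\prod_v(1-\pi_v)\sum_u\frac{\pi_u}{1-\pi_u}\ \ge\ \prod_u(1-\pi_u)^{1-\pi_u}\ \ge\ \prod_ue^{-\pi_u}=\frac1e.$$
The first step is the AM–GM inequality with weights $\pi_u$.

Let $A$ use $rn$ tuples per group and be private against class IV. Its lift is at most $\epsilon$. Write $\Pr_W$ for $\Pr_{p^W}$. For $y\in W$, a union bound over the tuples of its group gives
$$\Pr\nolimits_W[A=y,\ y\text{ occurs in the table}]\le rn\cdot\frac1{nw}\cdot\epsilon\Pr\nolimits_W[A=y].$$
A table in which $y$ does not occur is at least as likely under $p^{W\setminus\{y\}}$ as under $p^W$. Hence
$$\Pr\nolimits_W[A\in W]\le\frac{\epsilon r}w+\sum_{y\in W}\Pr\nolimits_{W\setminus\{y\}}[A=y].$$
Choose $W$ uniformly among the sets of size $w$, and $y$ uniformly in $W$. Given $W\setminus\{y\}$, the cell $y$ is uniform among $M-w+1$ cells. So the last sum has mean at most $w/(M-w+1)$. This proves the first bound.

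For $w=1$, let $h(\theta)$ be the probability of output $y$ under $(1-\theta)p^\emptyset+\theta p^{\{y\}}$. Each of the $rn$ tuples in the group of $y$ contributes at most $\epsilon h/n$ to $h'$. So $h(1)\le e^{\epsilon r}h(0)$. Some $y\in Z$ has $h(0)\le1/M$, which proves the second bound. ∎

We use Lemma 6 as follows. Suppose that a class II algorithm has success probability at least $0.36$. A class IV algorithm must then reach $0.26$, which requires
$$r\ge\frac{M}{100\epsilon}\ \text{ if }M=20w,\qquad r\ge\frac{\ln(M/4)}{\epsilon}\ \text{ if }w=1.\tag{4}$$
Gains are at least one, so rounding $M$ down to a multiple of 20 affects only constants.

**Lower bounds in Theorems 1 and 3(a).** Fix a value $0\in S$, and let $d$ be the point mass at $0$. Let $Z$ consist of $M\le g(k-1)$ cells with nonzero values.

Let $F$ contain the tables that have exactly one nonzero tuple, lying in a rare cell. Let $f$ return that cell. By Lemma 6, the trigger algorithm succeeds with probability at least $1/e>0.36$.

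Fix a class II$_1$ adversary and $y=(q,z)$. The event $f(T)=y$ requires all tuples outside group $q$ to be $0$, and all tuples in group $q$ to lie in $\{0,z\}$.

Condition on $t_u=s$ and reveal the other tuples one at a time. Each value has conditional probability at least $1/(\sigma+n)$ at every step. So the event has probability at most
$$\Big(1-\frac{k-1}{\sigma+n}\Big)^{N-1}\Big(1+\frac1{\sigma+n-k+1}\Big)^n\le\frac{2e}{\Gamma'},\qquad\text{where }\Gamma'=\Big(1-\frac{k-1}{\sigma+n}\Big)^{-N}.$$
Here we used $\sigma\ge2k$. By Lemma 5, the algorithm is private for every $M\le\min\{g(k-1),\ \delta\Gamma'/(2e)\}$.

It remains to estimate $\Gamma'$. If $\sigma\ge n\sqrt{gk}$, then
$$\ln\Gamma_1-\ln\Gamma'\le2N(k-1)\Big(\frac1\sigma-\frac1{\sigma+n}\Big)\le\frac{2gkn^2}{\sigma^2}\le2.$$
Otherwise $\sigma+n\le2n\sqrt{gk}$, so $\Gamma'\ge e^{\sqrt{gk}/4}\ge gk/32$.

In both cases the permitted range of $M$ extends to $\Omega(\min\{gk,\Gamma_1\})$. Both lower bounds follow from (4). ∎

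**Lower bounds in Theorems 2 and 3(b).** Let $S$ consist of $M$ special values and $100gn^2$ ordinary values. The rare cells are the special values in group 1, and $d$ is uniform on the ordinary values.

Let $F$ contain the tables with exactly one rare tuple and no repeated value within any group. Let $f$ return the rare cell. Under the task's populations, an ordinary value repeats within a group with probability at most $1/200$. So the success probability is at least $1/e-1/200>0.36$.

For any class II$_0$ adversary, the $(i+1)$st revealed tuple of a group repeats an earlier value with probability at least $i/(\sigma+i)$. Revealing $t_u$ first gives
$$\Pr\nolimits_\alpha[F\mid t_u=s]\le1/\Gamma_0.\tag{5}$$
Lemma 5 therefore permits every $M\le\delta\Gamma_0$. By (4), $\sup_kG_0=\Omega(\Gamma_0)$ and $\sup_kG_0^*=\Omega(1+\ln\Gamma_0)$. This proves Theorem 3(b).

We now obtain the factor $K$. Suppose first that $\Gamma_0<1/\delta$. Since $\Gamma_0\ge n(n-1)/(2\sigma)$ and $n\ge4\epsilon+5$, we get $\sigma\ge2(\epsilon-1)n$. Then $K\le2$ and we are done.

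So let $\Gamma_0\ge1/\delta$. We show that the algorithm is private for every finite $M\le\delta K\Gamma_0$. By (4), this proves both remaining claims of Theorem 2. The algorithm treats the members of a group alike, so they share one value $p^{in}$. Put $\pi=\alpha_q(s)/\sigma_q$.

*First inequality.* By (1), the inequality $p^{in}\le\epsilon p^{out}$ is equivalent to
$$(\sigma_q-(\epsilon-1)n)\,p^{in}\le\epsilon\sigma_q\pi.$$
This is automatic if $\sigma_q\le(\epsilon-1)n$. Otherwise $K$ is finite, and (5) gives
$$\frac{p^{in}}\pi\le\frac{1/M+1/\Gamma_0}{(1-\delta)/M}\le\frac{1+\delta K}{1-\delta}\le\epsilon K\le\frac{\epsilon\sigma_q}{\sigma_q-(\epsilon-1)n}.$$
The last step uses $\sigma_q\le\sigma$.

*Second inequality.* The posterior given $y$ is a mixture of two laws: the prior conditioned on $\{T\in F,\ f(T)=y\}$, and the prior conditioned on $T\notin F$.

Under the first law, $s$ occurs at most once in the group. By symmetry, $t_u\ne s$ has probability at least $1-1/n\ge1/\epsilon$. Under the second, (5) shows that $t_u\neq s$ has probability at least $(1-\pi)(1-\delta)\ge(1-\pi)/\epsilon$.

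Thus $1-\pi\le\epsilon(1-p^{in})$. By (1), $1-p^{out}$ is a convex combination of $1-\pi$ and $1-p^{in}$, so it obeys the same bound. ∎

## C. RERUNNING THE ALGORITHM WITHOUT THE TUPLE

Suppose now that $p^{out}$ is the belief after seeing the same output $y$ produced from the table with $t_u$ deleted. Algorithms are then defined, and must be private, for all group sizes. In particular, an output that is possible with $t_u$ must be possible without it.

*Upper bounds.* These use the privacy of $R$ only through Lemma 2, which still holds. Fix $q$ and $s$, and keep the other groups at size $n$. When group $q$ has $j$ tuples, let $m_j$ be the supremum, over outputs, of the posterior probability that an outsider from group $q$ has value $s$.

We have $m_0=\alpha(s)/\sigma$. At size $j$, privacy gives $p_u^{in}\le\epsilon m_{j-1}$. The calculation behind (1) then gives
$$m_j\le\frac{\alpha(s)+j\epsilon m_{j-1}}{\sigma+j}.$$
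By induction, $m_j\le\alpha(s)/(\sigma-(\epsilon-1)j)$ for $j\le n$. Hence $p_u^{in}\le\epsilon K\alpha(s)/\sigma$ at size $n$, as required.

For class IV we still have $p^{out}=p_q(s)$. Our class IV algorithms extend to other sizes by drawing from a fixed output distribution with full support.

*Lower bounds.* Let the trigger algorithm output a uniform element of $Z$ at all other sizes. Under the hypothesis of Lemma 5, one of $p_u^{in}$ and $p^{out}$ equals the prior $\pi$ at every size. The proof of that lemma puts the other in $[\pi/\epsilon,\ \epsilon\pi]$. So Lemma 5 still holds.

Only the factor $K$ in the lower bound of Theorem 2 was obtained without Lemma 5, and $K\le2$ when $\sigma\ge2(\epsilon-1)n$. ∎
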